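# Mass formulae for ultrametric matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** *The residual symmetry of a Parisi matrix leaves the longitudinal, anomalous and replicon blocks of the Hessian unrelated. We show that the broken part of the permutation symmetry relates them by a formula of Gell-Mann–Okubo type, with an error bound independent of the number $R$ of steps. The formula holds for every invariant free energy whose first five derivatives are bounded uniformly in $R$, including the Sherrington–Kirkpatrick model at positive temperature. It implies that the slope of the replicon band at its edge determines three other quantities: the leading instability of finely spaced finite-step saddle points, the asymptotics of the longitudinal spectrum at continuous saddle points, and, under stability and non-degeneracy assumptions, the amplitude of the inverse-cube singularity of the connected propagator.*

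## 1 Introduction

In the replica approach to disordered systems, the low-temperature phase is a stationary point of a free energy $F(q_{\alpha\beta})$ invariant under all permutations of the $n$ replicas. Parisi's solution [1] arranges the replicas in nested blocks of sizes $p_0=n,p_1,\dots,p_R,p_{R+1}=1$. The overlap $\alpha\cap\beta$ is the largest $r$ for which $\alpha$ and $\beta$ share a block of size $p_r$, and $q_{\alpha\beta}=q_{\alpha\cap\beta}$. The stabilizer of such a matrix is an iterated wreath product $H\subset S_n$. Fluctuations are governed by the Hessian $M$ of $F$, whose eigenvalues are called masses.

Operators commuting with $H$ are called ultrametric. Temesvári, De Dominicis and Kondor [2] reduced them to a longitudinal block ($L$), anomalous blocks ($A$) and replicon eigenvalues ($R_1,R_2,R_3$). Bántay and Zala [3] identified these families with irreducible representations of $H$. As far as $H$ is concerned, the blocks are independent.

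The derivation in [3] contains more information than its final table. It proceeds along a tree of branching rules, in which each new step splits a "tensor" representation into pieces belonging to all three families. In hadron spectroscopy such a branching comes with a mass formula, because the splitting is caused by an operator with known transformation properties [4]. We ask the corresponding question here: *which relations between the masses are imposed by the broken part of $S_n$?*

For free energies with bounded derivatives, in the sense of Section 2, we answer this to first order in the splitting. One coefficient gives both the slope of the replicon band and a kink in the $L$ and $A$ kernels. The error is uniform in $R$, so the formula yields exact asymptotic laws at $R=\infty$.

The closest earlier work concerns Ward identities [5, 6]. These give the band of zero modes and the continuity of the kernels. In [5], a jump in the derivative of one component of $M$ is also related to a cubic vertex. That three replicons have exactly two couplings is known as well [7]. Our formula eliminates the vertices and relates the blocks of $M$ to each other.

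The phenomena we deduce were found near the critical temperature by explicit solution. They are the accumulation of eigenvalues at zero [8], the inverse-cube propagator [9], and an instability of order $R^{-2}$ at finite $R$ [10]. To our knowledge they have not been derived from symmetry, and the model-independent amplitudes below are new.

## 2 Ultrametric matrices and invariant free energies

**Replica sums.** We work in the continued range
$$0\le n=p_0\le p_1\le\dots\le p_{R+1}=1,\qquad n<1,\quad p_1>0 .$$
Level $r$ is identified with the interval $(p_r,p_{r+1}]$, of width $\ell_r$. Levels of zero width are allowed as an auxiliary device. The values $q_0\le\dots\le q_R$ lie in a fixed compact interval, and the diagonal value is $q_{R+1}=0$.

The *pattern* of a tuple of replicas is the list of its mutual overlaps. An ultrametric tensor is a function of the pattern. When $k$ distinct replicas are fixed, a sum over one more is a weighted sum over patterns:

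- each of the $k$ coincidences has weight $1$;
- a new branch in a $p_r$-block with $j\ge1$ occupied sub-blocks has weight $p_r-jp_{r+1}$.

These polynomials define replica sums for real $p$. In our range the weights of the second kind are non-positive, and all the weights add up to $n$. Their absolute values therefore add up to at most $2k$, whatever $R$ is.

We call $p$ *integral* if all ratios $p_r/p_{r+1}$ are integers $\ge6$. A rational identity valid for all integral $p$ holds identically.

**The blocks.** We use the replica Fourier transform [11] in the form
$$\hat A_j=\sum_{t=j+1}^{R+1}p_t\,(A_t-A_{t-1}),\qquad -1\le j\le R,\quad A_{-1}=0. \tag{1}$$
Put $r=\alpha\cap\beta$ and $s=\gamma\cap\delta$. Every ultrametric matrix has a unique expression
$$M_{\alpha\beta,\gamma\delta}=\rho^r_{\alpha\cap\gamma,\beta\cap\delta}+\rho^r_{\alpha\cap\delta,\beta\cap\gamma}-N^{rs}_{\alpha\cap\gamma}-N^{rs}_{\alpha\cap\delta}-N^{rs}_{\beta\cap\gamma}-N^{rs}_{\beta\cap\delta}, \tag{2}$$
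where $\rho^r_{tt'}$ is symmetric and vanishes unless $t,t'>r$.

The replicon masses $\lambda(r;j,k)$, with $j,k\ge r$, are the double transforms of $\rho^r$. The families $R_1$, $R_2$, $R_3$ correspond to $r=j=k$, to $r=j<k$ and to $r<j\le k$. Our $j,k$ are smaller by one than those of [2].

Let $K_j(r,s)=\hat N^{rs}_j$. The $L$ block ($j=-1$) and the $A$ blocks ($j\ge0$) are
$$(M_jf)_r=\Lambda_j(r)f_r+\sum_sK_j(r,s)\,m_j(s)\,f_s,\qquad \Lambda_j(r)=\lambda(r;r,\max(r,j)). \tag{3}$$
Here $m_j(s)$ equals $\ell_s$ for $s<j$, $\ell_j+p_{j+1}$ for $s=j$, and $2\ell_s$ for $s>j$. We also write $K_L$ for $K_{-1}$. This is the result of [2], and Appendix A derives it in our normalization.

**Free energies.** A *smooth invariant free energy* assigns to each $(p,q)$ a number $\mathcal F$, standing for $F/n$, and ultrametric tensors $F^{(1)},\dots,F^{(5)}$. The tensor $F^{(m)}$ is a symmetric function of $m$ unordered pairs of distinct replicas. We write $g=F^{(1)}$ and $M=F^{(2)}$, and require three properties.

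(i) If $q_{r-1}=q_r$, all these quantities are those of the scheme with $p_r$ erased.

(ii) The chain rule holds:
$$\frac{\partial\mathcal F}{\partial q_r}=-\frac{\ell_r}2\,g_r,\qquad \frac{\partial F^{(m)}_{\dots}}{\partial q_r}=\sum_{\gamma<\delta,\ \gamma\cap\delta=r}F^{(m+1)}_{\dots,\gamma\delta}\quad(m\le4).$$

(iii) The entries of the tensors are bounded independently of $R$, $p$ and $q$.

The broken symmetry enters through (i): when two values coincide, the derivatives are invariant under a larger subgroup of $S_n$. All invariant polynomials qualify. So does the Sherrington–Kirkpatrick (SK) free energy at $n=0$, at any positive temperature and in any field (Appendix A).

From now on $F$ is a smooth invariant free energy. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on the bound in (iii) and on the range of $q$.

## 3 The splitting of the multiplets

As in [3], we begin with a single step. The proofs are in Appendices B–D.

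### 3.1 The $R=1$ case

Let $\epsilon=q_1-q_0$ be small. At $\epsilon=0$ the representation $t_0=[n-2,2]$ carries one mass, which then splits. Table 1 gives the masses $\mu$ of its replicon and singlet constituents, in the notation of [3]. For the singlet, $\mu$ means the diagonal element of $M$ on the longitudinal vector $f=(-\ell_1,\ell_0)$. The entries follow by substituting Theorem 1 below into (3).

| Irrep | Family | $\mu-\mu(t_1')$, up to $O(\epsilon^2)$ |
|---|---|---|
| $t_1'$ | $R_1$ | $0$ |
| $v_1v_1'$ | $R_2$ | $wp_1\epsilon$ |
| $v_1^2$ | $R_3$ | $2wp_1\epsilon$ |
| $t_1$ | $R_1$ | $(\tilde w+2wp_1)\,\epsilon$ |
| $s$ | $L$ | $(\tilde w+2w)\,\epsilon\,\ell_0/(1-n)$ |

*Table 1: First-order splitting of $t_0$.*

Only the two numbers $w,\tilde w$ depend on the model. Eliminating them gives, up to $O(\epsilon^2)$,
$$\mu(t_1')+\mu(v_1^2)=2\mu(v_1v_1'),$$
$$(1-n)\,\mu(s)=\ell_1\,\mu(t_1')+\ell_0\,\mu(t_1)+\frac{\ell_0\ell_1}{p_1}\big[\mu(v_1^2)-\mu(t_1')\big].$$
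The second relation already connects different families.

### 3.2 Generalization to $R>1$

A *window* is a set $J=\{i,\dots,i'\}$ of consecutive levels with positive total width. Its *spread* is $\epsilon=q_{i'}-q_i$. It may contain any number of levels, and nothing is assumed about $q$ outside it.

**Theorem 1 (mass formula).** *For every Parisi matrix and every window $J$ there are numbers $a,w,\tilde w,b_j(s),c_j(s)$, with $b_j$ constant on $J$, such that*
$$\lambda(r;j,k)=a+\tilde w\,q_r-w\,(\hat q_j+\hat q_k)+O(\epsilon^2) \tag{4}$$
*for $r,j,k\in J$ with $j,k\ge r$, and*
$$K_j(r,s)=w\,\min(q_r,q_s)+b_j(s)\,q_r+c_j(s)+O(\epsilon^2) \tag{5}$$
*for $-1\le j<i$, $r\in J$ and all $s$.*

The essential point is that $w$ is the same in both formulae and for all these $j$. Stationarity is not needed. When it holds, it fixes the position of the band edge as well.

**Theorem 2.** *Let $p$ and $q$ be strictly increasing, and let $0<r<R$. Suppose that $\mathcal F$ is stationary in $q_{r-1},q_r,q_{r+1},p_r,p_{r+1}$. Put $\Delta_\pm=|q_{r\pm1}-q_r|$ and $\epsilon=\Delta_-+\Delta_+$, and let $w$ belong to the window $\{r-1,r,r+1\}$. Then*
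$$\lambda(r;r,r)=-\frac{\Delta_-\Delta_+}{3\epsilon}\Big[w\,\ell_r+O(\epsilon\ell_r+\epsilon^2)\Big], \tag{6}$$
$$\lambda(r;r,r+1)-\lambda(r;r,r)=\Delta_+\big[w\,p_{r+1}+O(\epsilon)\big]. \tag{7}$$
*Both masses can be non-negative only if $-C\epsilon/p_{r+1}\le w\le C(\epsilon+\epsilon^2/\ell_r)$.*

Consider a sequence of saddle points with $\Delta_\pm$ and $\ell_r$ of order $1/R$, and with $|w|$ and $p_r$ bounded away from zero. By Theorem 2 they are eventually unstable, whatever the model and whatever the sign of $w$. If moreover $\Delta_-/\Delta_+\to1$, the model drops out of the mass ratio:
$$\frac{\lambda(r;r,r)}{\lambda(r;r,r+1)}\sim-\frac{p_{r+1}-p_r}{6\,p_r}.$$

### 3.3 The limit $R\to\infty$

Regard $q$, $g$, $\lambda$ and $K$ as step functions of variables in $(n,1]$, with the extra label $y=L$ for the kernel $K_y$. By (i), they do not depend on the scheme used to represent $q$. By (ii) and (iii), they are Lipschitz in $q$ for the supremum norm. They therefore extend by uniform limits to every non-decreasing left-continuous function $q(x)$.

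The blocks (3) become self-adjoint operators $M_y=\Lambda_y+K_y$ on $L^2(m_y)$, where
$$m_y=dx\big|_{(n,y)}+y\,\delta_y+2\,dx\big|_{(y,1]},\qquad m_L=2\,dx .$$
We call $q$ *stationary* if $g\equiv0$. We call it *stable* if $\lambda\ge0$ and all the $M_y$, including $M_L$, are non-negative.

The slope of the replicon band at its edge is measured by
$$\sigma(x)=\frac1x\,\frac{\partial}{\partial y}\lambda(x;x,y)\Big|_{y=x+0}. \tag{8}$$

**Theorem 3.** *Let $q$ be stationary, continuous and not constant. Then $\sigma$ exists almost everywhere and $M_L$ is compact. List its positive and negative eigenvalues as $\mu_k^\pm$, by decreasing modulus, completing a finite list with zeros. Then*
$$\lim_{k\to\infty}k^2\mu_k^\pm=\pm\frac1{\pi^2}\left(\int_n^1\sqrt{2\sigma_\pm(x)}\,dx\right)^2,\qquad\sigma_\pm=\max(\pm\sigma,0). \tag{9}$$

The Parisi function of the zero-field SK model is continuous and non-constant throughout the spin glass phase, by Lopatto's theorem [12]. It is stationary by [13]. So (9) holds there at every positive temperature below $T_c$.

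Our last result concerns the propagator $G=(M+z)^{-1}$, where $z>0$ is the squared momentum. For $n<t<x<1$ put
$$\Gamma(x,t;z)=G_{\alpha\beta,\alpha\beta}-G_{\alpha\beta,\gamma\delta},$$
where $\alpha\cap\beta=\gamma\cap\delta=x$ and all four cross overlaps equal $t$. This is the correlation at overlap $x$, connected within the clusters of level $t$. At $R=\infty$ it is defined as the limit along step functions converging uniformly to $q$.

**Theorem 4.** *Let $q$ be stationary and stable, and of class $C^2$ near $x$, with $q'(x)>0$. Suppose that $\lambda(x;x,y)\ge c\,(y-x)$ for some $c>0$ and all $y\ge x$. Then $\Gamma$ exists for all $z>0$, and as $z\to0$*
$$\Gamma(x,t;z)=\frac{\sqrt{2\sigma(x)}}{x}\;z^{-3/2}+O(z^{-1}). \tag{10}$$
*The implied constant may depend on $q,x,t,c$.*

## 4 Discussion

The residual group determines the sizes and multiplicities of the blocks. The broken symmetry then ties their soft parts together. The longitudinal eigenvalues in (9) and the singularity in (10), which comes from the anomalous family, are both computed from replicon masses alone.

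For illustration, take the truncated model
$$F=-\frac\tau2\,{\rm Tr}\,q^2-\frac w6\,{\rm Tr}\,q^3-\frac u{12}\sum_{\alpha,\beta}q_{\alpha\beta}^4 .$$
Below the plateau $q(x)=wx/2u$, so $\sigma=w^2/2u$. Formula (9) gives $\mu_k^+\sim4uq_{\max}^2/\pi^2k^2$, and the amplitude in (10) is $w/(x\sqrt u)$.

As a check on (6), the $R$-step solution of the SK model near $T_c$ has, to leading order, $w=1$ and $\Delta_\pm=\ell_r/2=2\tau/(2R+1)$. We then obtain $-\frac43\tau^2/(2R+1)^2$, the value found by Janiš and Klíč [10].

These results are theorems about the continued replica calculus, not about short-range spin glasses. Stability is a hypothesis of Theorem 4 and is not proved here. Condition (iii) may also fail for an effective potential that includes infrared-singular loop corrections.

## A Blocks and examples

**The form (2).** Assume $r\le s$, the other case being symmetric. Let $t$ be the largest cross overlap, say $t=\alpha\cap\gamma$. By ultrametricity the other three are $\min(t,s)$, $\min(t,r)$ and $\min(t,r)$. The only exception is that, when $r=s<t$, the overlap $\beta\cap\delta$ may exceed $r$.

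On the ordinary patterns, (2) reads
$$-M=N^{rs}_t+N^{rs}_{\min(t,s)}+2N^{rs}_{\min(t,r)}.$$
This determines $N^{rs}_t$ successively for $t\le r$, for $r<t\le s$ and for $t>s$. The exceptional patterns then determine $\rho$. Both $N$ and $\rho$ are bounded by an absolute constant times the largest entry of $|M|$.

For $y$ in level $j$, the transform (1) equals
$$\hat A(y)=A_{R+1}-\int_y^1A(x)\,dx-yA(y).$$
Hence $\lambda$ and $K$ obey a bound of the same kind. This expression and the uniqueness of (2) also show that subdividing a level leaves $\lambda$ and $K$ unchanged as step functions. If $M$ is symmetric, so are the $K_j$.

**The blocks.** Let $p$ be integral. Let $V_{-1}$ consist of the constant functions of a replica. For $j\ge0$, let $V_j$ consist of the functions that are constant on $p_{j+1}$-blocks and sum to zero on $p_j$-blocks. A matrix $A_{\alpha\cap\beta}$ acts on $V_j$ as $\hat A_j$.

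Choose four $p_{r+1}$-blocks $B_1,\dots,B_4$ inside one $p_r$-block. If $j>r$, take a non-zero $\phi\in V_j$ supported in $B_1$. If $j=r$, take $\phi=1_{B_1}-1_{B_3}$. Choose $\psi\in V_k$ in the same way, using $B_2$ and $B_4$. The vector
$$\phi_\alpha\psi_\beta+\psi_\alpha\phi_\beta \tag{11}$$
is supported on level $r$ and has zero row sums. The $N$ terms of (2) annihilate it, and the $\rho$ terms multiply it by $\lambda(r;j,k)$.

For $\phi\in V_j$ put $(f\cdot\phi)_{\alpha\beta}=f_{\alpha\cap\beta}(\phi_\alpha+\phi_\beta)$. The sum of row $\alpha$ over level $s$ is $-m_j(s)f_s\phi_\alpha$. This gives $M(f\cdot\phi)=(M_jf)\cdot\phi$. For the scalar product $\sum_{\alpha<\beta}$ it also gives
$$\langle f\cdot\phi,f'\cdot\phi\rangle=-|\phi|^2\sum_rm_j(r)f_rf'_r. \tag{12}$$
The maps $M\mapsto\lambda(r;j,k)$ and $M\mapsto M_j$ are thus multiplicative for integral $p$, and hence for all $p$.

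**Examples.** Invariant polynomials are combinations of sums $\sum\prod q_{\alpha_i\alpha_j}$ attached to multigraphs. For these, (i) and (ii) are polynomial identities in $p$, and (iii) follows from the bound on replica sums.

For the SK model at temperature $T$ and field $h$, with $q\in[0,1]$, the derivatives of $F$ are those of a quadratic term plus multiples of the cumulants of the spin products $S_\alpha S_\beta$. At $n=0$ the moments are defined as follows. Take a Ruelle cascade $v_\tau$ with parameters $0<p_1<\dots<p_R<1$, and a Gaussian field $\zeta_\tau$ with covariance $q_{\tau\cap\tau'}$. Sample pairs $(\tau,S)$ with weight $v_\tau e^{S(\zeta_\tau+h)/T}$, and condition on their pattern.

We use two standard facts [14, 15, 16].

- Given the pattern of $k$ samples, each extension by a new sample has probability $-1/k$ times its replica weight, for every $q$.
- Given the pattern, the fields form a branching Markov chain with the kernels of Parisi's recursion.

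The moments are therefore bounded by $1$ and depend only on the pattern of the replicas involved. They satisfy (i) and extend continuously to levels of zero width.

Gaussian integration by parts shows that the derivative of a $k$-sample average is obtained by inserting
$$\sum_{a<b\le k}\dot C_{ab}-k\sum_{a\le k}\dot C_{a,k+1}+\frac{k(k+1)}2\,\dot C_{k+1,k+2},\qquad C_{ab}=q_{ab}S_aS_b/T^2 .$$
By the first fact, this is the replica sum $\sum_{\gamma<\delta}\dot C_{\gamma\delta}$. The disconnected term in the usual formula for the derivative of a moment vanishes at $n=0$. So that formula holds, and it implies (ii) for the cumulants. The same integration by parts gives the derivative of $\mathcal F$.

## B Proof of the mass formula

We may assume $\epsilon>0$. Let $\bar q$ be obtained from $q$ by replacing its values on $J$ with their mean, weighted by $\ell_r$. Put $\eta=q-\bar q$ and $\mathcal T=F^{(3)}(\bar q)$, and let $X=\mathcal T[\eta]$ be the contraction over one pair of indices. By (ii) and (iii), entry by entry,
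$$g(q)=g(\bar q)+M(\bar q)\eta+O(\epsilon^2),\qquad M(q)=M(\bar q)+X+O(\epsilon^2),\qquad X=O(\epsilon).$$

By (i), the tensors at $\bar q$ are ultrametric for the *coarse* scheme in which $J$ is a single level. So $g$, $\lambda$ and $K$ at $\bar q$ are constant in any argument running through $J$. Since $\eta$ has zero mean, (3) gives
$$g_{i'}-g_i=\epsilon\,\lambda(r;r,r)+O(\epsilon^2),\qquad K_j(r,s)-K_j(r',s)=O(\epsilon) \tag{13}$$
for $r,r'\in J$ and all $j,s$. These are the first Ward identities of [5, 6], with error bounds.

Theorem 1 now reduces to the exact identities
$$\lambda^X(r;j,k)=\tilde w\,\eta_r-w(\hat\eta_j+\hat\eta_k),\qquad K^X_j(r,s)=w\,\eta_{\min(r,s)}+b_j(s)\,\eta_r+c_j(s), \tag{14}$$
for the indices in the theorem and with $b_j$ constant on $J$. Indeed, passing from $\eta$ to $q$ and adding $M(\bar q)$ only changes $a$ and $c_j$.

**Reduction to integral $p$.** Freeze the values $q_r$, and freeze $\mathcal T$ as a function of coarse patterns. Let $p$ vary. Then (14) is a linear system for $w,\tilde w,b,c$ whose coefficients are rational in $p$. The only denominator is the width of $J$.

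At the given $p$ the homogeneous system has only the zero solution. First, $\hat\eta_i-\hat\eta_{i'}>0$ forces $w=0$. Then the other unknowns vanish because $\eta$ is not constant on $J$.

Solvability at this $p$ therefore follows from the vanishing of all minors of the augmented matrix that use every column. These are rational functions of $p$, and they vanish wherever the system is solvable. So it suffices to solve (14) for integral $p$.

**The two couplings.** Call the $p_{i'+1}$-blocks *cells*. Each $p_i$-block $B$ contains $d=p_i/p_{i'+1}$ cells. Let $U_B$ be the space of order parameters that are supported on pairs in distinct cells of $B$, depend only on the two cells, and have zero row sums. It carries the representation $[d-2,2]$ of $S_d$. The sum $U=\bigoplus_BU_B$ is the tensor representation of [3] attached to the coarse level $J$, and $\eta\in U$.

The trilinear form $\mathcal T$ is invariant under the group $H^*=\prod_BS_d$. Since $U_B$ has no invariant vector, $\mathcal T$ vanishes on $U_B\times U_{B'}\times U_{B''}$ unless $B=B'=B''$.

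The $S_d$-invariant trilinear forms on $U_B$ are spanned by the sums attached to loopless multigraphs with three edges. A vertex of degree one gives zero, because the row sums vanish. Only the triangle and the triple edge remain. Their coefficients do not depend on $B$, as the coarse group permutes the blocks transitively.

Hence there are $w,\tilde w$ such that the operator
$$(X_0v)_{\alpha\beta}=\tilde w\,\eta_{\alpha\beta}v_{\alpha\beta}-w\,(\eta v+v\eta)_{\alpha\beta}\qquad(\alpha\ne\beta)$$
has the same matrix elements on $U$ as $X$.

**The blocks of $X_0$.** Let $e_t$ be the indicator of $t=R+1$, and let $\theta_t=(\eta_t-\eta_r)1_{t>r}$. Comparing entries shows that the form (2) of $X_0$ is
$$N^{rs}_t=w\,\eta_{\min(r,s)}\,e_t,\qquad\rho^r_{tt'}=\tilde w\,\eta_r\,e_te_{t'}-w\,(\theta_te_{t'}+e_t\theta_{t'}).$$
We have $\hat e_j=1$, and $\hat\theta_j=\hat\eta_j$ for $j\ge r$. So $X_0$ satisfies (14) with $b=c=0$.

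**The remainder.** The operator $Y=X-X_0$ equals $\mathcal T'[\eta]$ for an $H^*$-invariant form $\mathcal T'$, and its matrix elements on $U$ vanish. The vectors (11) with $r,j,k\in J$ lie in $U$. Hence $\lambda^Y(r;j,k)=0$ for these indices.

Fix $j<i$ and a non-zero $\phi\in V_j$. Let $f$ be supported on $J$ with $\sum\ell_rf_r=0$, so that $f\cdot\phi\in U$. Put
$$\Phi_s(f)=\sum_{r\in J}\ell_rf_rK^Y_j(r,s).$$
Pairing with a second vector of this kind, and using (3) and (12), shows that $\Phi_s(f)$ is constant for $s\in J$.

Next pair with $v=f'\cdot\phi$, where $f'$ is the indicator of a coarse level. This vector is $H^*$-invariant. By Schur's lemma, $\mathcal T'(\cdot,\cdot,v)$ restricts on $U\times U$ to a combination of the scalar products of the $U_B$. Therefore
$$\Phi_s(f)=b_j(s)\sum_r\ell_rf_r\eta_r$$
for every $s$, with $b_j$ constant on $J$. Since $f$ is any vector of zero mean, $K_j^Y(r,s)-b_j(s)\eta_r$ does not depend on $r\in J$. This proves (14) and Theorem 1. ∎

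**The local coupling.** For $r<s$ in a window, (5) and the symmetry of $K_L$ give
$$K_L(r,r)+K_L(s,s)-2K_L(r,s)=w\,(q_s-q_r)+O(\epsilon^2). \tag{15}$$
For $E=[q_r,q_s]$ of positive length, let $w[E]$ be the left side divided by $|E|$. It is bounded, by (13). The coefficient $w$ of a window with range $E$ is $w[E]+O(|E|)$. If $E'\subset E$ and $|E'|\ge|E|/2$, then (15) gives $|w[E']-w[E]|\le C|E|$.

Suppose that every subinterval of $E$ containing a point $u$ is the range of a window. By repeated halving, the last bound extends to all such subintervals, with $2C$ in place of $C$. So $w[E']$ has a limit $w(u)$ as $E'$ shrinks to $u$, and
$$w[E]=w(u)+O(|E|). \tag{16}$$

## C Saddle points with finitely many steps

Between levels $r$ and $r+1$, insert a level of zero width with value $u\in[q_r,q_{r+1}]$. Tensor entries whose pattern does not involve the new level are unchanged. Indeed, in their $u$-derivative the first replica to branch at that level has weight zero. We may likewise insert levels between $r-1$ and $r$, and several at once. Thus (16) applies at the point $q_r$.

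Let $g(u)$ be the gradient on the inserted level. By (ii) and (3), $g'(u)$ is the $R_1$ mass of that level. By (iii), the fourth derivative of $g$ is bounded on each side of $q_r$. By (i) and stationarity in $q$,
$$g(q_r)=g(q_{r\pm1})=0,\qquad g'(q_r\pm0)=\lambda,\quad\text{where }\lambda=\lambda(r;r,r).$$

Increasing $p_{r+1}$ by $\ell$ amounts to lowering a level of width $\ell$ from $q_{r+1}$ to $q_r$. When that level has value $u$, its gradient is $g(u)+O(\ell)$. To see this, put a zero-width level with value $u$ just before it, and raise the wide level to $q_{r+1}$. By (3), the gradient on the zero-width level changes at the rate $2\ell K_L=O(\ell)$. Consequently
$$0=\frac{\partial\mathcal F}{\partial p_{r+1}}=\frac12\int_{q_r}^{q_{r+1}}g(u)\,du .$$

Expand $g$ to the right of $q_r$. The vanishing of $g(q_{r+1})$ and of the integral give
$$\lambda+\frac{g''\Delta_+}2+\frac{g'''\Delta_+^2}6=O(\Delta_+^3),\qquad\frac\lambda2+\frac{g''\Delta_+}6+\frac{g'''\Delta_+^2}{24}=O(\Delta_+^3).$$
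Eliminating $g'''$, and arguing in the same way on the left, we find
$$g''(q_r\pm0)=\mp6\lambda/\Delta_\pm+O(\epsilon^2). \tag{17}$$

The mass formula gives the jump of $g''$ independently. Apply (4) to the window formed by level $r$ and two inserted levels with values $q_r\pm h$:
$$g'(q_r+h)-\lambda=(\tilde w+2wp_{r+1})\,h+O(h^2),\qquad\lambda-g'(q_r-h)=(\tilde w+2wp_r)\,h+O(h^2).$$
Subtract, divide by $h$, and let $h\to0$. By (16),
$$g''(q_r+0)-g''(q_r-0)=2\,w(q_r)\,\ell_r .$$
Together with (17) and (16), this proves (6).

Formula (7) follows from (4) for the window $\{r,r+1\}$, again using (16). If $\lambda\ge0$, then (6) gives the upper bound on $w$. The lower bound follows by adding (6) and (7), because $p_{r+1}-\ell_r\Delta_-/(3\epsilon)\ge\frac23p_{r+1}$. ∎

## D Saddle points with infinitely many steps

### D.1 Local structure

Let $I$ be an interval on which $q$ is continuous and not constant. The estimates (4), (5), (13) and (15) pass to the limit for windows inside $I$. For (5), note that $w$ is bounded, and that affine functions bounded at two distinct points have a convergent subsequence.

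By (13), $K_y(x,x')$ is a Lipschitz function of $q(x)$. If $q$ is stationary, windows of small positive spread give
$$\lambda(x;x,x)=0\qquad(x\in I). \tag{18}$$

Every subinterval of $q(I)$ is the range of a window. By (16), $w(u)$ is therefore a bounded Lipschitz function on $q(I)$. Formula (4) becomes
$$\lambda(x;x,y)-\lambda(x;x,x)=w(q(x))\int_x^y\xi\,dq(\xi)+O\big((q(y)-q(x))^2\big).$$
Hence, wherever $q$ is differentiable,
$$\sigma(x)=w(q(x))\,q'(x). \tag{19}$$

Now fix $y$ and $x'$. Let $x\in I$, with $x>y$ unless $y=L$, and write $u=q(x)$, $u'=q(x')$. We claim that
$$K_y(x,x')=w(u')\min(u,u')+\psi(u),\qquad|\psi'|,\ |\psi''|\le C, \tag{20}$$
where $w(u')$ is taken to be $0$ if $u'\notin q(I)$.

Apply (5) to a window with range $[u-h,u+h]$. If the range contains $u'$, the coefficient of the window is $w(u')+O(h)$. If it does not, $\min(\cdot,u')$ is affine on the range. In either case the second difference of $\psi$ is $O(h^2)$, which bounds $\psi''$ as a distribution. The bound on $\psi'$ comes from (13).

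### D.2 Proof of Theorem 3

By (18), $M_L$ is the integral operator with the bounded kernel $2K_L$, so it is compact. Let $W$ be the primitive of $w$ that vanishes at $\inf q$. The $u$-derivative of $w(u')\min(u,u')-W(\min(u,u'))$ is $(w(u')-w(u))1_{u<u'}$, which is Lipschitz. So (20) gives
$$K_L(x,x')=\Sigma(\min(x,x'))+\mathcal R(q(x),x'),\qquad\Sigma=W\circ q,\quad|\partial_u^2\mathcal R|\le C .$$

Interpolate $\mathcal R$ linearly in $u$ on $k$ equal intervals. The result has rank at most $k+1$ and Hilbert–Schmidt error $O(k^{-2})$. The singular values of $\mathcal R$ therefore satisfy $\sum_{l>k+1}s_l^2=O(k^{-4})$, so $s_k=O(k^{-5/2})$. By Weyl's inequalities, a self-adjoint perturbation with $s_k=o(k^{-2})$ does not change the limits in (9).

For the kernel $2\Sigma(\min(x,x'))$, the substitution $\phi(x)=\int_x^1f$ turns the eigenvalue equation into
$$-\mu\,d\phi'=2\phi\,d\Sigma,\qquad\phi'(n)=0,\quad\phi(1)=0 .$$
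Two classical results describe this problem.

- If $d\Sigma=\sigma\,dx$ with $\sigma$ real and integrable, the limits (9) hold [17].
- If $d\Sigma$ is positive and singular, then $k^2\mu_k\to0$ [18].

Our $\Sigma$ has bounded variation, and $\Sigma'=\sigma$ almost everywhere by (19). Apply the first result to its absolutely continuous part. The two variations of its singular part are negligible perturbations by the second. ∎

### D.3 Proof of Theorem 4

**Existence.** Let step functions converge uniformly to $q$. Their operators $M_y$ converge in norm, uniformly in $y$, and act on step functions as the finite blocks (3). For fixed $z>0$, stability implies that all blocks of $M+z$ are eventually invertible.

The transform (1) is inverted by
$$A_{R+1}-A(t)=\int\hat A\,d\pi_t,\qquad\pi_t=\frac{\delta_t}t-\frac{dy}{y^2}\Big|_{(t,1]}. \tag{21}$$
Suppose that $(M+z)Z=0$ for an ultrametric $Z$. Then all blocks of $Z$ vanish. By (2) and (21), its entries depend only on $r$ and $s$. Its columns are thus longitudinal vectors annihilated by $M_L+z$, so $Z=0$. Ultrametric matrices form a finite-dimensional algebra, so $G$ exists, also when $n=0$.

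Inverting the blocks gives $\lambda^G=1/(\lambda+z)$ and $K^G_y(x,x)=-D_y$, where
$$D_y=\frac{\Theta_y}{(\Lambda_y(x)+z)^2},\qquad\Theta_y=K_y(x,x)-\big\langle K_y(x,\cdot),(M_y+z)^{-1}K_y(x,\cdot)\big\rangle .$$
The scalar product is that of $L^2(m_y)$. Applying (2) and (21) to $G$, we obtain
$$\Gamma=\iint\frac{d\pi_x(y)\,d\pi_x(y')}{\lambda(x;y,y')+z}+4\int D_y\,d\pi_t(y)-2\int D_y\,d\pi_x(y). \tag{22}$$
The integrands converge uniformly, so (22) holds at $R=\infty$. Its first term is $O(1/z)$.

**An identity for $\Theta_y$.** For a bounded trial function $f$, put
$$\omega=\delta_x-f\,m_y,\qquad e=K_y\omega-(\Lambda_y+z)f .$$
Then $K_y(x,\cdot)=(M_y+z)f+e$, and substitution gives
$$\Theta_y=(K_y\omega)(x)-\langle f,e\rangle-\langle e,(M_y+z)^{-1}e\rangle. \tag{23}$$
By stability, the last term is at most $\|e\|^2/z$ in modulus.

Fix $\delta>0$ such that $q$ is $C^2$ with $q'>0$ on $I=[x-\delta,x+\delta]\subset(t,1)$. By (19), $\sigma$ is Lipschitz on $I$. By (18) and the hypothesis, $\sigma(x)>0$.

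**The sectors $y\ge x$.** For $y\le x+\delta$ take $f=1_{\{y\}}/y$, so that $\omega=\delta_x-\delta_y$. By (13) and (18), both $K_y\omega$ and $e$ are $O(y-x+z)$. For $y>x+\delta$ take $f=0$. In both cases (23) gives
$$\Theta_y=O\big((y-x+z)^2/z\big).$$
Since $\Lambda_y(x)\ge c(y-x)$, it follows that $D_y=O(1/z)$.

**The sectors $t\le y<x$.** Let $\kappa=\sqrt{2\sigma(x)/z}$. Choose a smooth cutoff $0\le\chi\le1$, supported inside $I$ and equal to $1$ near $x$. Put
$$\varphi(\xi)=-\frac{\chi(\xi)}{2\kappa}\Big(e^{-\kappa|\xi-x|}-e^{-\kappa(\xi+x-2y)}\Big)\,1_{\xi>y}.$$
This function is continuous, and $|\varphi(\xi)|\le e^{-\kappa|\xi-x|}/2\kappa$. Its second derivative is
$$\varphi''=\delta_x-\chi(y)\,e^{-\kappa(x-y)}\,\delta_y+(\kappa^2\varphi+\varepsilon)\,d\xi,$$
where $\varepsilon$ comes from the cutoff and is exponentially small in $\kappa$.

Thus $\omega=\varphi''$ corresponds to the trial function that vanishes for $\xi<y$ and has
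$$f(y)=\frac{\chi(y)\,e^{-\kappa(x-y)}}y,\qquad f=-\frac{\kappa^2\varphi+\varepsilon}2\quad\text{for }\xi>y .$$
It satisfies $\|f\|_{L^1(m_y)}=O(1)$ and $zf=-\sigma(x)\varphi+O(z)$. Moreover $\Lambda_yf=0$, by (18).

By (19) and (20), on $I\cap(y,1]$ the derivative $\partial_\xi^2K_y(\xi,\xi')$ equals $-\sigma(\xi')\,\delta(\xi-\xi')$ plus a bounded function. Integrating by parts twice,
$$(K_y\omega)(\xi')=-\sigma(\xi')\varphi(\xi')+O(\|\varphi\|_{L^1})=-\sigma(x)\varphi(\xi')+O(z).$$
So $e=O(z)$ uniformly. Since $\Lambda_y(x)=0$, identity (23) yields
$$D_y=\frac{\sigma(x)}{2\kappa z^2}\Big(1-e^{-2\kappa(x-y)}\Big)+O(1/z).$$

**Summation.** Insert these estimates in (22). The exponential term contributes $O(\kappa^{-2}z^{-2})=O(1/z)$, and $\pi_t([t,x))=1/x$. Therefore
$$\Gamma=\frac{2\sigma(x)}{x\,\kappa z^2}+O(1/z),$$
which is (10). ∎
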